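\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hR}{\widehat{R}}
\newtheorem{theo}{Theorem}
\newdefinition{df}{Definition}
\newdefinition{rmk}{Remark}

\begin{document}

\title{Testing $k$-monotonicity of a discrete distribution.
A short proof of the level and power theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Giguelay and Huet proposed two tests of $k$-monotonicity for a finitely
supported distribution and established their asymptotic level and power. We
derive these results, for both tests at once, from a single limit. The
$p$-value converges in law to a variable that dominates a uniform variable under
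the null hypothesis, equals $1$ when the constraints are strict, and equals $0$
under the alternative. The proof uses no tail inequality, and the critical
values are neither bounded nor shown to converge. When the distribution varies
with the sample size, the same limit and a Gaussian tail bound give the original
separation constants. The theorem on the estimated degree of monotonicity
follows.
\end{abstract}

\maketitle

\section{Introduction}

Shape constraints are a way of modelling count data without choosing a
parametric family. One such constraint is $k$-monotonicity, which reduces to
monotonicity for $k=1$ and to convexity for $k=2$. Durot et al.~\cite{DHKR} used
convexity to estimate the number of species in a population, and
Giguelay~\cite{G} studied least-squares estimation for general $k$.

Several tests are available for checking the constraint on data. Balabdaoui et
al.~\cite{BDK} treated convexity. For arbitrary $k$, Giguelay and Huet~\cite{GH}
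compared the $k$th differences of the empirical frequencies with thresholds
taken from an estimated Gaussian law. Their main result is that the two tests so
obtained have asymptotic level $\alpha$ and are consistent
\cite[Theorems~1 and~2]{GH}. Balabdaoui and Di Noia~\cite{BD} later built a less
conservative test by selecting the active constraints from the data.

We give a shorter proof of the theorems of Giguelay and Huet. The delicate
objects in these theorems are the thresholds, which are random and defined only
implicitly. We avoid studying them by passing to the $p$-value. This device is
Beran's prepivoting~\cite{B}, in the Gaussian form used by Cohen and
Fogarty~\cite{CF} and Fogarty~\cite{F}. What we add is the observation that here
the $p$-value is a continuous function of the frequencies and of the statistic,
\emph{including when the statistic is infinite}. One application of the central
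limit theorem then settles the level, the strictly $k$-monotone case and the
power, for both tests.

The tests and the theorems are stated in Section~\ref{test.st}, where we also
compare the argument with earlier ones. Section~\ref{degree.st} concerns the
degree of monotonicity. Section~\ref{concl.st} concludes, and
Section~\ref{proofs.st} contains the proofs.

\section{Testing $k$-monotonicity}\label{test.st}

Let $p$ be a distribution on $\N$ with finite support, and let $\tau$ be the
largest integer such that $p_\tau>0$. We take $\tau\geq1$, since otherwise the
statistics below are minima over an empty set.

\begin{df}
Put $\nabla^0p_j=p_j$ and $\nabla^{k}p_j=\nabla^{k-1}p_j-\nabla^{k-1}p_{j+1}$.
For $k\geq1$, the distribution $p$ is $k$-monotone if $\nabla^kp_j\geq0$ for all
$j\in\N$. It is strictly $k$-monotone if, in addition, $\nabla^kp_j>0$ for all
$j\leq\tau$.
\end{df}

Only the indices $j<\tau$ matter, because $\nabla^kp_\tau=p_\tau$ and
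$\nabla^kp_j=0$ for $j>\tau$. The telescoping sum
$\nabla^\ell p_j=\sum_{i=j}^{\tau}\nabla^{\ell+1}p_i$ shows, by downward
induction on $\ell$, that a $k$-monotone distribution satisfies
\begin{equation}\label{strict.eq}
\nabla^\ell p_j\geq p_\tau>0\qquad\mbox{for }0\leq\ell<k,\ 0\leq j\leq\tau .
\end{equation}
Its support is therefore the whole of $\{0,\ldots,\tau\}$, and it is strictly
$\ell$-monotone for $1\leq\ell<k$, as is known from~\cite{G}.

We observe independent variables $X_1,\ldots,X_d$ with distribution $p$. Their
relative frequencies are denoted by $f=(f_j)$ and their maximum by
$\widehat\tau$.

\subsection{The procedures and their asymptotic properties}

Fix $0<\alpha<1/2$. The following notation is essentially that of~\cite{GH}.
Unless otherwise stated, $j$ and $j_0$ range over $\{0,\ldots,\tau-1\}$.
\begin{itemize}
\item $A^k$ is the $\tau\times(\tau+1)$ matrix with entries
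$A^k_{ji}=(-1)^{i-j}\binom{k}{i-j}$, so that $(A^kp)_j=\nabla^kp_j$.
\item $\Gamma=\mathrm{diag}(p)-pp^T$, and $G$ is a centred Gaussian vector with
covariance $A^k\Gamma A^{kT}$.
\item $\zeta^k_j$ is the standard deviation of $G_j$, and
$\sigma^k=\max_j\zeta_j^k$. The constants called $\sigma^k$ and $\zeta^k$
in~\cite{GH} are both equal to this number.
\item $\nu_u$ is the $u$-quantile of $\cN(0,1)$. The numbers $q^k_\alpha$ and
$u^k_\alpha$ are, respectively, the smallest $q$ and the largest $u$ such that
\[
\P\Big(\min_jG_j\leq q\Big)=\alpha,\qquad
\P\Big(\min_j\{G_j-\nu_u\zeta^k_j\}\leq0\Big)=\alpha .
\]
\item A hat on these quantities means that $(p,\tau)$ is replaced by
$(f,\widehat\tau)$.
\end{itemize}

\paragraph{Testing procedures}
Each procedure rejects $k$-monotonicity when $\hR^k\leq0$, where $\hR^k$ is
defined as follows.
\begin{description}
\item[P1] $\displaystyle \hR^k=\widehat\T^k-\widehat q^k_\alpha$, with
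$\displaystyle\widehat\T^k=\sqrt d\min_{0\leq j<\widehat\tau}\nabla^kf_j$.
\item[P2] $\displaystyle \hR^k=\widehat\cS^k_\alpha
=\min_{0\leq j<\widehat\tau}\big\{\sqrt d\,\nabla^kf_j
-\nu_{\widehat u^k_\alpha}\widehat\zeta^k_j\big\}$.
\end{description}
The proof shows that $\hR^k$ is well defined once every value in
$\{0,\ldots,\tau\}$ has been observed. Any convention may be used otherwise.

All the theorems below hold for both procedures.

\begin{theo}\label{level.th}
{\bf Level of the test.}
Let $p$ be $k$-monotone with finite support. Then the following limit exists and
satisfies
\[
\lim_{d\to\infty}\P\big(\hR^k\leq0\big)\leq\alpha .
\]
If $p$ is strictly $k$-monotone, the limit is $0$.
\end{theo}

\begin{theo}\label{power.th}
{\bf Power of the test.}
Let $p$ be $k$-monotone with finite support, and not $(k+1)$-monotone. Then
\[
\lim_{d\to\infty}\P\big(\hR^{k+1}\geq0\big)=0 .
\]
\end{theo}

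These statements contain Theorems~1 and~2 of~\cite{GH}, where the two zero limits
are bounded by $\beta>0$ under separation conditions. For a fixed $p$ no such
condition is needed. Since the conditions involve $d$, they can also be read as
conditions on a sequence of distributions. The next theorem covers this reading,
with the constants of~\cite{GH}.

\begin{theo}\label{local.th}
{\bf Separation conditions.}
Let $0<\beta<1$. For each $d$, let the sample be drawn from a $k$-monotone
distribution $p=p^{(d)}$, where $\tau$ does not depend on $d$ and
$\inf_dp^{(d)}_\tau>0$.
\begin{enumerate}
\item[(i)] We have $\limsup_d\P(\hR^k\leq0)\leq\alpha$.
\item[(ii)] We have $\limsup_d\P(\hR^k\leq0)\leq\beta$ if, for all large $d$,
\[
\sqrt d\,\min_j\nabla^kp_j\geq\sigma^k\sqrt{2\log(\tau/\beta)} .
\]
\item[(iii)] Put $a=\sqrt{2\log(\tau/\alpha)}$ and $b=\sqrt{-2\log\beta}$. We
have $\limsup_d\P(\hR^{k+1}\geq0)\leq\beta$ if, for all large $d$, some $j_0$
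satisfies
\begin{align*}
\sqrt d\,\nabla^{k+1}p_{j_0}+a\,\sigma^{k+1}+b\,\zeta^{k+1}_{j_0}&\leq0
&&\mbox{for {\bf P1}},\\
\sqrt d\,\nabla^{k+1}p_{j_0}+(a+b)\,\zeta^{k+1}_{j_0}&\leq0
&&\mbox{for {\bf P2}}.
\end{align*}
\end{enumerate}
\end{theo}

\begin{rmk}
In the arXiv version of~\cite{GH}, the conclusion of Theorem~2 for {\bf P2} is
printed with $\widehat\cS^k_\alpha$. The hypothesis and the proof given there
concern $\widehat\cS^{k+1}_\alpha$, and the printed exponent would contradict
Theorem~\ref{level.th}. We have corrected this misprint.
\end{rmk}

\begin{rmk}
The lower bound on $p^{(d)}_\tau$ in Theorem~\ref{local.th} cannot simply be
dropped. Take $k=1$, $\alpha=0.05$ and $p^{(d)}=(1-3/d,1/d,1/d,1/d)$. The event
$\{f_1=f_2=0<f_3\}$ has limiting probability $e^{-2}-e^{-3}>0.08$. On this event
$\nabla^1f_1=\widehat\zeta^1_1=0$. The equation for $\widehat u^1_\alpha$ then
has no solution, and {\bf P2} rejects whatever finite value is substituted for
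$\nu_{\widehat u^1_\alpha}$.
\end{rmk}

\subsection{Comparison with earlier proofs}

The proof in~\cite{GH} identifies $\widehat\tau$ with $\tau$ by the
Borel--Cantelli lemma, applies a Gaussian approximation that is uniform in the
threshold, and replaces the estimated thresholds by the true ones. A full
justification of this replacement requires a continuity property of the
quantiles. The strict case and the power are then obtained from four
exponential estimates and two lower bounds on the thresholds, with {\bf P1} and
{\bf P2} treated separately. In our proof of Theorems~\ref{level.th}
and~\ref{power.th}, these steps give way to dominated convergence and the
ordinary central limit theorem. We keep from~\cite{GH} the comparison with the
case where all the differences vanish. The union bounds used for
Theorem~\ref{local.th} are also theirs, but we apply them only to the limiting
Gaussian vector, where nothing is estimated.

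Balabdaoui and Di Noia~\cite{BD} found the limit law of the unstandardized
minimum, for fixed and for contiguous distributions. The variable $V$
in~\eqref{limit.eq} below is a weighted analogue of their limits. Their
calibration differs from that of {\bf P1} and {\bf P2}, and their analysis goes
through the convergence of estimated quantiles.

The two procedures are also tests of finitely many moment inequalities, of the
kind studied by White~\cite{W} and by Andrews and Guggenberger~\cite{AG}. The use
of subsequences along which the rescaled constraints have finite or infinite
limits comes from that literature. The closest precedent for our bound on the
level is Fogarty~\cite[Proposition~4.1]{F}, who proves the validity of plug-in
Gaussian $p$-values by continuous mapping in a more general setting. We use none
of these results.

\section{Estimating the degree of monotonicity}\label{degree.st}

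Given $k_{\max}\geq1$, Giguelay and Huet define $\widehat k_\alpha=\ell-1$, where
$\ell$ is the first integer in $\{1,\ldots,k_{\max}\}$ such that $\hR^\ell\leq0$.
If there is no such integer, $\widehat k_\alpha=k_{\max}$. For a fixed
distribution, their Theorem~3 holds without its separation conditions.

\begin{theo}\label{degree.th}
Let $p$ be $k$-monotone with finite support, where $1\leq k\leq k_{\max}$. Then
$\lim_d\P(\widehat k_\alpha\leq k-1)\leq\alpha$. If moreover $k<k_{\max}$ and $p$
is not $(k+1)$-monotone, then $\lim_d\P(\widehat k_\alpha\geq k+1)=0$.
\end{theo}

\section{Conclusion}\label{concl.st}

The level and the power of both procedures can be read from the limit law of one
$p$-value. The procedures differ only by a choice of weights, and the thresholds
enter only through the equations that define them. Tail bounds are needed solely
to obtain explicit constants when the distribution varies with $d$. As
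in~\cite{GH}, the theorems are asymptotic and concern finite supports.

\section{Proofs}\label{proofs.st}

We use the multivariate central limit theorem and the elementary rules of
convergence in law, denoted by $\rightsquigarrow$: Slutsky's lemma, the
continuous mapping theorem, and the fact that $Y_d\rightsquigarrow Y$ implies
$\limsup_d\P(Y_d\in C)\leq\P(Y\in C)$ for every closed set $C$
\cite[Chapter~2]{V}. The extended line $[-\infty,+\infty]$ has its usual topology
of a compact interval.

\subsection{Proof of Theorem~\ref{level.th}}

Let $\cP$ be the set of distributions whose support is exactly
$\{0,\ldots,\tau\}$. By~\eqref{strict.eq}, $p\in\cP$, and this is the only
property of $p$ used up to~\eqref{key.eq}. We drop the exponent $k$ from $A$,
$\zeta_j$ and $\sigma$.

\paragraph{The $p$-value}
For $r\in\cP$, let $\zeta_j(r)$ be $\zeta_j$ computed at $r$, that is, the
standard deviation of $A_{jX}$ when $X$ has law $r$. It is positive, since
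$A_{jj}=1\neq-k=A_{j,j+1}$. Define the weights $w_j(r)=1$ for {\bf P1} and
$w_j(r)=\zeta_j(r)$ for {\bf P2}. With independent $\cN(0,1)$ variables
$Z_0,\ldots,Z_\tau$, put
\begin{gather*}
G_j(r)=\sum_{i=0}^\tau(A_{ji}-\nabla^kr_j)\sqrt{r_i}\,Z_i,\\
U(r)=\min_j\frac{G_j(r)}{w_j(r)},\qquad F(r,x)=\P\big(U(r)\leq x\big).
\end{gather*}
The vector $G(r)$ has the same covariance as $(A_{jX})_j$, namely
$A(\mathrm{diag}(r)-rr^T)A^T$. The variable $U(r)$ has no atom, being the minimum
of finitely many non-degenerate Gaussian variables, and it is continuous in $r$
for each value of $Z$. Hence, if $(r_n,x_n)\to(r,x)$, the indicator of
$\{U(r_n)\leq x_n\}$ converges almost surely to that of $\{U(r)\leq x\}$. By
dominated convergence, \emph{$F$ is continuous on $\cP\times[-\infty,+\infty]$}.

Suppose that $f\in\cP$, so that $\widehat\tau=\tau$, and set
\[
V_d=\min_j\frac{\sqrt d\,\nabla^kf_j}{w_j(f)},\qquad \Pi_d=F(f,V_d).
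\]
Let $\widehat c=\widehat q^k_\alpha$ for {\bf P1} and
$\widehat c=\nu_{\widehat u^k_\alpha}$ for {\bf P2}. In both cases the equation
defining $\widehat c$ reads $F(f,\widehat c)=\alpha$, which is solvable by
continuity, and $\hR^k$ has the sign of $V_d-\widehat c$. As $F(f,\cdot)$ is
non-decreasing,
\begin{equation}\label{sign.eq}
\hR^k\leq0\ \Longrightarrow\ \Pi_d\leq\alpha,\qquad\qquad
\hR^k\geq0\ \Longrightarrow\ \Pi_d\geq\alpha .
\end{equation}

\paragraph{Its limit}
Write $\sqrt d\,Af=\sqrt d\,A(f-p)+\sqrt d\,Ap$. By the central limit theorem,
the first term converges in law to $G(p)$. Also $f\to p$ in probability, so the
event $\{f\notin\cP\}$ has vanishing probability and may be ignored. The $j$th
coordinate of the second term tends to $h_j=-\infty$, $0$ or $+\infty$, according
as $\nabla^kp_j$ is negative, zero or positive. Since $F$ and the weights are
continuous,
\begin{equation}\label{limit.eq}
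\Pi_d\rightsquigarrow\Pi=F(p,V),\qquad\mbox{where }
V=\min_j\frac{G_j(p)+h_j}{w_j(p)} .
\end{equation}
Together with~\eqref{sign.eq}, this gives
\begin{equation}\label{key.eq}
\begin{split}
\limsup_d\P(\hR^k\leq0)&\leq\P(\Pi\leq\alpha),\\
\limsup_d\P(\hR^k\geq0)&\leq\P(\Pi\geq\alpha).
\end{split}
\end{equation}

\paragraph{The level}
If $p$ is $k$-monotone, every $h_j$ is non-negative, so $\Pi\geq F(p,U(p))$. The
latter variable is uniform on $[0,1]$ because $U(p)$ has no atom. Thus
$\P(\Pi\leq\alpha)\leq\alpha$. If $p$ is strictly $k$-monotone, then $V=+\infty$
and $\Pi=1$, so $\P(\Pi\leq\alpha)=0$.

It remains to see that the upper limit is a limit. By the two inequalities
in~\eqref{key.eq}, it suffices that $\P(\Pi=\alpha)=0$. As $V$ has no finite
atom, we need only check that $F(p,\cdot)$ takes the value $\alpha$ just once.
Suppose that $F(p,x)=F(p,y)=\alpha$ with $x<y$. Then $U(p)$, a continuous
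function of $Z\in\R^{\tau+1}$, takes values $\leq x$ and values $>y$. It
therefore lies in $(x,y)$ on a non-empty open set. Such a set has positive
Gaussian measure, which contradicts $F(p,x)=F(p,y)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{power.th}}

Since $p\in\cP$, we may apply~\eqref{key.eq} at order $k+1$. Some $j<\tau$ has
$\nabla^{k+1}p_j<0$, that is, $h_j=-\infty$. Hence $V=-\infty$, $\Pi=0$ and
$\P(\Pi\geq\alpha)=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{local.th}}

We work at order $k$ in (i) and (ii), and at order $k+1$ in (iii).
By~\eqref{strict.eq}, the $p^{(d)}$ lie in a compact subset of $\cP$. Take a
subsequence along which the probability in question tends to its upper limit.
Refine it so that $p^{(d)}$ tends to some $p\in\cP$, that
$\sqrt d\,Ap^{(d)}$ tends to some $h\in[-\infty,+\infty]^\tau$ and, in (iii),
that $j_0$ is constant. From now on $G_j$, $\zeta_j$, $\sigma$ and $w_j$ are
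evaluated at this limit $p$.

The central limit theorem remains valid for triangular arrays whose rows consist
of i.i.d., centred, uniformly bounded vectors with converging covariance (a case
of the Lindeberg--Feller theorem \cite[Proposition~2.27]{V}). So $f\to p$ in
probability, $\sqrt d\,A(f-p^{(d)})\rightsquigarrow G$, and~\eqref{limit.eq}
and~\eqref{key.eq} hold with the present $h$. We shall use the bound
$\P(Z_0\geq x)<e^{-x^2/2}$, valid for $x\geq0$.

\medskip\noindent
(i) Every $h_j$ is non-negative, so $\P(\Pi\leq\alpha)\leq\alpha$ as before.

\medskip\noindent
(ii) Here $h_j\geq\zeta_j\sqrt{2\log(\tau/\beta)}$ for all $j$. Since
$F(p,0)\geq\P(G_0\leq0)=1/2>\alpha$,
\[
\P(\Pi\leq\alpha)\leq\P(V<0)\leq\sum_j\P(G_j<-h_j)\leq\beta .
\]

\noindent
(iii) Let $s=\sigma$ for {\bf P1} and $s=1$ for {\bf P2}. In both cases
$sw_j\geq\zeta_j$ for all $j$, and $h_{j_0}\leq-asw_{j_0}-b\zeta_{j_0}$. The
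first inequality gives $F(p,-as)\leq\sum_j\P(G_j\leq-a\zeta_j)<\alpha$. With the
second, we obtain
\[
\P(\Pi\geq\alpha)\leq\P(V>-as)\leq\P(G_{j_0}>b\zeta_{j_0})\leq\beta .
\]
In each case~\eqref{key.eq} concludes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{degree.th}}

The event $\{\widehat k_\alpha\leq k-1\}$ is the union of the events
$\{\hR^\ell\leq0\}$ for $1\leq\ell\leq k$. By~\eqref{strict.eq} and
Theorem~\ref{level.th}, those with $\ell<k$ have vanishing probability, and the
probability of the last one has a limit at most $\alpha$. Finally,
$\{\widehat k_\alpha\geq k+1\}\subset\{\hR^{k+1}>0\}$, so the second claim follows
from Theorem~\ref{power.th}. \hfill$\square$

\end{document}
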